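# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF EXTRAGRADIENT AND CQ METHODS FOR SPLIT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the convergence of two basic methods for split problems depends on the bounded linear mapping $A\neq0$. First, Korpelevich's extragradient method, applied to $A^*(I-T)A$, converges weakly to a solution of every consistent split common fixed point problem with Lipschitz hemicontractive mappings satisfying the demiclosedness principle if and only if $A$ is surjective, or compact with dense range. Thus injectivity of $A^*$, under which this convergence was recently asserted, is not enough. Second, let $A$ be injective and $C$ closed and convex. The CQ method and the extragradient method converge strongly for every consistent closed convex target $Q$ if and only if weak and strong convergence of sequences in $C$ agree at each point that is not mapped into the interior of $A(C)$. If $A$ is not surjective, this means that $C$ is boundedly compact. For $A=I$, the result identifies all sets that can occur in a Hundal-type counterexample for alternating projections.

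**Key Words and Phrases:** Split feasibility problem, extragradient method, CQ method, hemicontractive mapping, demiclosedness principle, alternating projections.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 47J20, 65J15.

## 1. Introduction

Let $H$ and $H_1$ be real Hilbert spaces and let $A:H\to H_1$ be a nonzero bounded linear mapping. Given nonempty closed convex sets $C\subset H$ and $Q\subset H_1$, the split feasibility problem of Censor and Elfving [8] asks for a point

$$x^\dagger\in C\cap A^{-1}(Q). \tag{1.1}$$

The standard way to solve it is Byrne's CQ method [6]:

$$x_{n+1}=P_C\big[x_n-\tau_nA^*(I-P_Q)Ax_n\big]. \tag{1.2}$$

For suitable stepsizes, (1.2) converges weakly whenever (1.1) is consistent [18, 14]. Strong convergence may fail, because (1.2) includes the method of alternating projections, for which Hundal [12] found a counterexample consisting of a halfspace and a cone. See [15] for a simplification and [3, 5] for recent developments. Strong convergence is known under compactness or regularity assumptions [11, 1, 7]. In an inverse problem, however, $A$ and $C$ are prescribed by the model, and these results do not decide for which pairs $(A,C)$ strong convergence can be guaranteed.

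Censor and Segal [9] replaced the two sets by the fixed point sets of mappings $U:H\to H$ and $T:H_1\to H_1$. This gives the split common fixed point problem

$$x^\dagger\in F(U)\cap A^{-1}(F(T)). \tag{1.3}$$

Their convergence theorem for directed mappings was extended to demicontractive mappings by Moudafi [16]. Yao, Liou and Yao [19] gave a method for Lipschitz hemicontractive mappings. For the latter class, Wang [17] proposed applying Korpelevich's method [13] directly to $G=A^*(I-T)A$:

$$\left[\begin{array}{ll} v_n=x_n-\tau_nGx_n, & y_n=x_n-\tau_nGv_n,\\ w_n=y_n-\lambda_n(I-U)y_n,\quad & x_{n+1}=y_n-\lambda_n(I-U)w_n.\end{array}\right. \tag{1.4}$$

If $U$ is $L$-Lipschitz and $T$ is $L_1$-Lipschitz, the stepsizes are required to satisfy

$$0<\inf_n\tau_n\le\sup_n\tau_n<\frac1{(1+L_1)\|A\|^2},\qquad 0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac1{1+L}. \tag{1.5}$$

Theorem 4.1 of [17] asserts that (1.4) converges weakly to a solution if (1.3) is consistent, $U$ and $T$ satisfy the demiclosedness principle, and $A^*$ is injective. Its proof uses [17, Lemma 2.10] to pass from $A^*z_n\to0$ to $z_n\to0$. That implication holds only when $A$ is surjective.

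In this paper, we give exact conditions for both kinds of convergence.

**Weak convergence.** Method (1.4) converges weakly to a solution for all data of the above kind if and only if $A$ is surjective, or compact with dense range (Theorem 4.4). So the statement of [17, Theorem 4.1], and not only its proof, fails for such mappings as convolution with a Gaussian on $L^2(\mathbb R)$. The failure occurs on a whole ball of initial points, for all admissible stepsizes, and for a mapping $T$ with a global error bound.

**Strong convergence.** For injective $A$, we characterize the sets $C$ for which (1.2), or (1.4) with $U=P_C$ and $T=P_Q$, converges strongly for every consistent $Q$ (Theorem 5.4). If $A$ is injective and not surjective, then these are just the boundedly compact sets. If $A=I$, they are the sets with the Kadec–Klee property at every boundary point. Every other closed convex set can therefore take the place of the halfspace in Hundal's theorem. For $C=H$ and arbitrary $A$, the condition is that $A$ be surjective or of finite rank.

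In both theorems sufficiency follows from standard arguments, and our contribution is necessity. The two constructions rest on one observation: a residual can be placed in directions along which the iteration is almost unable to move. The use of a slow rotation through an orthonormal sequence goes back to Genel and Lindenstrauss [10] and Hundal [12].

Section 2 collects definitions and lemmas. Section 3 studies the mapping $A^*(I-T)A$. Sections 4 and 5 treat weak and strong convergence, respectively.

## 2. Preliminary

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, $N(A)$ for the kernel of $A$, $d_C$ for the distance to a set $C$, and $t_+=\max\{t,0\}$.

**Definition 2.1** A mapping $T:H_1\to H_1$ with $F(T)\ne\emptyset$ is *hemicontractive* if $\|Ty-p\|^2\le\|y-p\|^2+\|y-Ty\|^2$ for all $y\in H_1$ and $p\in F(T)$. Equivalently,
$$\langle y-Ty,\,y-p\rangle\ge0 .$$

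**Definition 2.2** A mapping $B$ is *demiclosed at* $0$ if $y_n\rightharpoonup y$ and $By_n\to0$ imply $By=0$. We say that $T$ satisfies the *demiclosedness principle* if $I-T$ is demiclosed at $0$.

**Definition 2.3** Let $C$ be closed and convex. A point $c\in C$ is a *point of continuity* of $C$ if every sequence in $C$ that converges weakly to $c$ converges strongly. The set $C$ is *boundedly compact* if its closed bounded subsets are compact.

Since bounded sequences have weakly convergent subsequences, $C$ is boundedly compact if and only if all its points are points of continuity.

**Lemma 2.4** [2, Chapter 5] *Let $S\ne\emptyset$, and suppose that $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in S$.*

(1) *If every weak cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

(2) *If $S$ is closed and convex and $d_S(x_n)\to0$, then $\{x_n\}$ converges strongly.*

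Recall that $A$ has dense range if and only if $A^*$ is injective, and that $A$ is surjective if and only if $A^*$ is bounded below.

**Lemma 2.5** (1) *Suppose that $A$ is not surjective, and let $\varepsilon_j>0$. Then there are unit vectors $f_j\in H_1$ with $\|A^*f_j\|\le\varepsilon_j$ that are either all equal or mutually orthogonal. If $A$ has dense range, they can be taken mutually orthogonal.*

(2) *Suppose that $A$ is not compact. Then there are a separable infinite-dimensional closed subspace $E\subset H$ and a bounded linear mapping $R:E\to H_1$ such that $A^*R\xi=\xi$ for $\xi\in E$. Consequently, $R^*A=P_E$.*

*Proof.* (1) If $A^*$ is not injective, take one unit vector in its kernel. Otherwise $A^*$ is not bounded below on any closed subspace of finite codimension. Indeed, if it were, it would have closed range and, being injective, would be bounded below on $H_1$. So the $f_j$ can be chosen successively, each orthogonal to its predecessors.

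(2) For some $t>0$, the spectral subspace of $AA^*$ corresponding to $[t,\infty)$ is infinite-dimensional, since otherwise $A^*$ would be a norm limit of mappings of finite rank. Let $E_1$ be a separable infinite-dimensional closed subspace of it. Then $A^*$ is bounded below on $E_1$. Put $E=A^*E_1$ and $R=(A^*|_{E_1})^{-1}$. □

## 3. Properties of the mapping $A^*(I-T)A$

In this section, $T:H_1\to H_1$ is $L_1$-Lipschitz continuous, $B=I-T$ and $G=A^*BA$. Thus $G$ is Lipschitz continuous with constant $\ell=(1+L_1)\|A\|^2$. We begin with Korpelevich's inequality; compare [17, Lemma 3.2].

**Lemma 3.1** *Let $\tau>0$, $v=x-\tau Gx$ and $y=x-\tau Gv$. For every $p\in H$,*
$$\|y-p\|^2\le\|x-p\|^2-2\tau\langle Gv,v-p\rangle-\tau^2(1-\tau^2\ell^2)\|Gx\|^2 .$$
*If $T$ is hemicontractive and $Ap\in F(T)$, then $\langle Gv,v-p\rangle\ge0$.*

*Proof.* We have
$$\|y-p\|^2-\|x-p\|^2=2\langle y-x,v-p\rangle+\|y-v\|^2-\|x-v\|^2$$
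and $\|y-v\|\le\tau\ell\|x-v\|$. Also, $\langle Gv,v-p\rangle=\langle BAv,Av-Ap\rangle$. □

This inequality controls $Gx$ rather than $BAx$. It is therefore the demiclosedness of $G$ that matters. The relevant property of $B$ turns out to be the following case of the condition (M) of Brezis [4].

**Definition 3.2** The mapping $B$ is of *type* (M) *at* $0$ if $z_n\rightharpoonup z$, $Bz_n\rightharpoonup0$ and $\langle Bz_n,z_n\rangle\to0$ imply $Bz=0$.

For example, this holds if $T$ is pseudocontractive, that is, if $B$ is monotone. Passing to the limit in $\langle Bz_n-Bw,z_n-w\rangle\ge0$ gives $\langle Bw,z-w\rangle\le0$ for all $w$. Taking $w=z-tBz$ and letting $t\downarrow0$ gives $Bz=0$.

**Proposition 3.3** *The mapping $A^*BA$ is demiclosed at $0$ for every bounded linear mapping $A$ from a Hilbert space into $H_1$ with dense range if and only if $B$ is of type* (M) *at $0$.*

*Proof.* Let $B$ be of type (M) at $0$, let $x_n\rightharpoonup x$ and let $Gx_n\to0$. The sequence $\{BAx_n\}$ is bounded, and $\langle BAx_n,Aw\rangle\to0$ for all $w$. By density, $BAx_n\rightharpoonup0$. Moreover, $\langle BAx_n,Ax_n\rangle=\langle Gx_n,x_n\rangle\to0$. Hence $BAx=0$.

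Conversely, suppose that $\{z_n\}$ and $z$ satisfy the three hypotheses of Definition 3.2, but $Bz\neq0$. If $\liminf\|Bz_n\|=0$, then demiclosedness fails for $A=I$. Otherwise the vectors $g_n=Bz_n/\|Bz_n\|$ satisfy $g_n\rightharpoonup0$ and $\langle g_n,z_n\rangle\to0$.

We choose increasing indices $n_k$ and orthonormal vectors $f_k$ successively. Let $f_k$ be the normalized projection of $g_{n_k}$ onto the orthogonal complement of $\{z\}\cup\{f_l,z_{n_l}:l<k\}$, where $n_k$ is so large that
$$\|f_k-g_{n_k}\|\le1/k,\qquad|\langle f_l,z_{n_k}\rangle|\le1/k\quad(l<k).$$
Then $\sum_l\langle f_l,z_{n_k}\rangle^2\le1/k+\langle f_k,z_{n_k}\rangle^2\to0$. Define $A:H_1\to H_1$ by
$$Ay=y-\sum_{k\ge1}(1-1/k)\langle y,f_k\rangle f_k .$$
This mapping is self-adjoint and injective, so it has dense range. We have $Az=z$, $Az_{n_k}-z_{n_k}\to0$ and $Ag_{n_k}\to0$. Since $B$ is Lipschitz continuous, $A^*BAz_{n_k}\to0$. However, $A^*BAz=ABz\ne0$. □

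The next lemma produces hemicontractive mappings with prescribed values on a given set.

**Lemma 3.4** *Let $D\subset H_1$ be nonempty and bounded, with $d_D(0)>0$. Let $B_0:H_1\to H_1$ be Lipschitz continuous on bounded sets, and suppose that*
$$\langle B_0y,y\rangle\ge0\quad\text{and}\quad\|B_0y\|\ge m>0\qquad(y\in D).$$
*Then there are a Lipschitz continuous mapping $B_1:H_1\to H_1$ and $\gamma>0$ such that $B_1=B_0$ on $D$ and*
$$\langle B_1y,y\rangle\ge0,\qquad\|B_1y\|\ge\gamma\|y\|\qquad(y\in H_1).$$

*Proof.* Put $\rho=d_D(0)/2$ and $D'=\{y:d_D(y)<\rho\}$. Let $K_0$ be a Lipschitz constant of $y\mapsto\langle B_0y,y\rangle$ on the bounded set $D'$, and let $K=(K_0+1)/\rho^2$. Define
$$B_1y=\big(1-d_D(y)/\rho\big)_+B_0y+K\min\{d_D(y),\rho\}\,y .$$
This mapping is Lipschitz continuous on bounded sets and equals $K\rho y$ outside $D'$. Hence it is Lipschitz continuous on $H_1$, with constant $K_1$, say. It agrees with $B_0$ on $D$.

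For $y\in D'$ we have $\|y\|\ge\rho$, and so
$$\langle B_1y,y\rangle\ge(K\rho^2-K_0)d_D(y)=d_D(y).$$
Therefore $\|B_1y\|\ge\max\{d_D(y)/\|y\|,\ m-K_1d_D(y)\}$, which has a positive lower bound on $D'$. Since $D'$ is bounded, the lemma follows. □

## 4. Weak convergence

As in [17], we make the following assumptions on problem (1.3):

(c1) $U$ is hemicontractive and $L$-Lipschitz, and $I-U$ is demiclosed at $0$;

(c2) $T$ is hemicontractive and $L_1$-Lipschitz, and $I-T$ is demiclosed at $0$;

(c3) $S=F(U)\cap A^{-1}(F(T))\ne\emptyset$.

**Theorem 4.1** *Assume* (c1)–(c3), (1.5), *and one of the following conditions:*

(a1) *$A$ is surjective;*

(a2) *$A$ is compact and has dense range;*

(a3) *$A$ has dense range and $I-T$ is of type* (M) *at $0$.*

*Then the sequence $\{x_n\}$ generated by* (1.4) *converges weakly to a point of $S$.*

*Proof.* Apply Lemma 3.1 to both lines of (1.4). There is $\varepsilon>0$ such that
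$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\varepsilon\big(\|Gx_n\|^2+\|y_n-Uy_n\|^2\big)\qquad(z\in S). \tag{4.1}$$
Hence $Gx_n\to0$ and $y_n-Uy_n\to0$. Since $\|Gv_n\|\le2\|Gx_n\|$, also $y_n-x_n\to0$.

Let $x_{n_k}\rightharpoonup\tilde x$. By (c1), $\tilde x\in F(U)$. Under (a1), $A^*$ is bounded below, so $(I-T)Ax_n\to0$ and (c2) gives $A\tilde x\in F(T)$. Under (a2), $Ax_{n_k}\to A\tilde x$, so $G\tilde x=0$. Under (a3), $G\tilde x=0$ by Proposition 3.3. In the last two cases, injectivity of $A^*$ gives $A\tilde x\in F(T)$. Lemma 2.4 completes the proof. □

For the converse we need a vector field whose extragradient orbits follow a prescribed path for all bounded stepsizes. Let $E$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$. Write $\xi\in E$ as $\xi=se_0+u$ with $u\perp e_0$. For $k\ge1$, put
$$\Lambda_k=\{\cos\theta\,e_k+\sin\theta\,e_{k+1}:0\le\theta\le\pi/2\},$$
$$\Gamma_k=\{se_0+u:\ 2^{-k-1}\le s-1\le2^{1-k},\ d_{\Lambda_k}(u)\le1/10\}.$$
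Let $\Gamma=\bigcup_k\Gamma_k$ and $\xi^*=1.9\,e_0+e_1$. The coordinate $s$ will serve as a clock that selects the plane in which $u$ rotates.

**Lemma 4.2** *Let $\bar\tau,\beta>0$. There are a nondecreasing function $\sigma:\mathbb R\to[0,\infty)$, positive on $(1,\infty)$, and a mapping $\Phi:E\to E$, Lipschitz continuous on bounded sets, with the following properties.*

(1) *For $\xi=se_0+u\in\Gamma$, we have $\langle\Phi\xi,\xi\rangle=s\sigma(s)$ and $\sigma(s)\le\|\Phi\xi\|\le\beta$.*

(2) *Let $\|\xi_0-\xi^*\|\le1/50$, let $0<t_n\le\bar\tau$, and put*
$$\xi_n'=\xi_n-t_n\Phi\xi_n,\qquad\xi_{n+1}=\xi_n-t_n\Phi\xi_n'.$$
*Then $\xi_n,\xi_n'\in\Gamma$ for all $n$.*

*Proof.* Let $I_k=(1+2^{-k},1+2^{1-k}]$. Choose a Lipschitz function $\omega_k\ge0$ with integral $\pi/2$, supported in the middle third of $I_k$. Let $W_k\ge1$ bound both $\omega_k$ and its Lipschitz constant. Choose decreasing numbers $\sigma_k>0$ with
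$$3\cdot2^kW_k\sigma_k\le\min\{1,\beta\},\qquad\bar\tau W_k^2\sigma_k\le2^{-k}/300. \tag{4.2}$$
Let $\sigma$ be continuous and affine on each $I_k$, with $\sigma(1+2^{1-k})=\sigma_k$. Put $\sigma=0$ on $(-\infty,1]$ and $\sigma=\sigma_1$ on $[2,\infty)$. Define
$$\Phi\xi=\sigma(s)\Big[e_0+\sum_{k\ge1}\omega_k(s)\big(\langle u,e_{k+1}\rangle e_k-\langle u,e_k\rangle e_{k+1}\big)\Big].$$
By (4.2), $\sigma$ and all the functions $\sigma\omega_k$ are $1$-Lipschitz. The latter have disjoint supports, so $\Phi$ is Lipschitz continuous on bounded sets. Property (1) follows from the definition and (4.2), since $\|u\|\le1.1$ on $\Gamma$.

To prove (2), write $\xi_n=s_ne_0+u_n$ and $\xi_n'=s_n'e_0+u_n'$. The point $s_0$ lies in the upper third of $I_1$. If $s_n\in I_k$, then
$$0\le s_n-s_{n+1}\le s_n-s_n'\le\bar\tau\sigma_k\le2^{-k}/300 .$$
Hence $s_n'$ and $s_{n+1}$ lie in $I_k$ or in the upper third of $I_{k+1}$, and only $\omega_k$ can contribute to step $n$.

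Identify the plane spanned by $e_k,e_{k+1}$ with $\mathbb C$, so that $e_k=1$ and $e_{k+1}=i$. Then $u_{n+1}=Z_nu_n$, where $Z_n$ fixes the orthogonal complement of this plane and acts on the plane as multiplication by $1+ia_n-a_na_n'$. Here
$$a_n'=t_n\sigma(s_n)\omega_k(s_n),\qquad a_n=(s_n-s_{n+1})\,\omega_k(s_n').$$
Both numbers lie in $[0,\bar\tau\sigma_kW_k]$. Let $O_n$ be the rotation of the same plane through the angle $\theta_n=\int_{s_{n+1}}^{s_n}\omega_k$. Then
$$\|Z_n-O_n\|\le\frac{a_n^2}{2}+a_na_n'+|a_n-\theta_n|\le3\bar\tau\sigma_kW_k^2(s_n-s_{n+1})\le\frac{s_n-s_{n+1}}{100}.$$
Since $\sum_n(s_n-s_{n+1})\le1$, it follows that
$$\|Z_{n-1}\cdots Z_0-O_{n-1}\cdots O_0\|\le\exp(0.01)-1<0.011 .$$

Let $s_n\in I_k$. For each $l<k$, the angles of the steps starting in $I_l$ add up to exactly $\pi/2$. Those of the steps starting in $I_k$ add up to at most $\pi/2$. Thus $O_{n-1}\cdots O_0e_1\in\Lambda_k$. Since $\|u_0-e_1\|\le0.02$, we obtain $d_{\Lambda_k}(u_n)<0.04$. Finally, $\|u_n'-u_n\|\le a_n'\|u_n\|<0.01$. Hence $\xi_n,\xi_n'\in\Gamma_k$. □

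**Theorem 4.3** *Suppose that $A$ has dense range but is neither surjective nor compact. Let $L_1>1$ and $U=I$. Then there are an $L_1$-Lipschitz hemicontractive mapping $T$, a constant $\gamma'>0$, and a ball in $H$ with the following properties.*

(1) *$F(T)=\{0\}$ and $\|y-Ty\|\ge\gamma'\|y\|$ for all $y\in H_1$. In particular,* (c2) *and* (c3) *hold.*

(2) *For every $x_0$ in the ball and all stepsizes satisfying* (1.5), *the sequence* (1.4) *satisfies $\inf_n\|Ax_n-TAx_n\|>0$, and none of its weak cluster points solves* (1.3).

*Proof.* Take $E$ and $R$ from Lemma 2.5(2), and write $P=P_E$. Apply Lemma 4.2 with $\bar\tau=\|A\|^{-2}$ and $\beta=1/(5\|R\|)$. By Lemma 2.5(1), there are orthonormal vectors $f_1,f_2,\dots$ with
$$\|A^*f_l\|\le\sigma(1+2^{-l-1})/10 .$$
Define a nonexpansive mapping $V:E\to H_1$ by
$$V\xi=\sum_{l\ge1}\big(\langle\xi,e_l\rangle-1/10\big)_+f_l .$$
If $\xi=se_0+u\in\Gamma_k$, only the terms with $l=k,k+1$ can be nonzero. Both coefficients are at most $1$, and one of them is at least $1/\sqrt2-1/5>1/2$. Therefore
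$$\|V\xi\|\ge1/2,\qquad\|A^*V\xi\|\le\sigma(s)/5\qquad(\xi\in\Gamma). \tag{4.3}$$

Now put
$$B_0y=V(R^*y)+R\big[\Phi(R^*y)-PA^*V(R^*y)\big].$$
Since $R^*A=P$ and $A^*R$ is the identity on $E$, we have
$$A^*B_0Ax=\Phi(Px)+(I-P)A^*V(Px). \tag{4.4}$$
Let $X=\{x\in H:\|x\|\le5,\ Px\in\Gamma\}$ and $D=A(X)$. The set $D$ is bounded. Also $d_D(0)>0$, because $\|R^*Ax\|=\|Px\|\ge1$ on $X$. For $x\in X$ and $s=\langle x,e_0\rangle$, Lemma 4.2(1), (4.3) and (4.4) give
$$\langle B_0Ax,Ax\rangle\ge s\sigma(s)-\sigma(s)\ge0,\qquad\|B_0Ax\|\ge\tfrac12-\tfrac65\beta\|R\|>\tfrac14 .$$
Let $B_1$ be the mapping provided by Lemma 3.4. Put $T=I-\mu B_1$, where $\mu\in(0,1]$ is so small that $T$ is $L_1$-Lipschitz. Then $T$ is hemicontractive and satisfies (1), and $S=N(A)$.

Let $\|x_0-\xi^*\|\le1/50$. By (4.1) with $z=0$, we have $\|x_n\|\le\|x_0\|<5/2$. Since $G0=0$ and $\tau_n\ell<1$, also $\|v_n\|\le2\|x_n\|<5$. Let $\xi_n,\xi_n'$ be the sequences of Lemma 4.2 with $\xi_0=Px_0$ and $t_n=\mu\tau_n$.

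By (4.4), $PGx=\mu\Phi(Px)$ for $x\in X$. If $Px_n=\xi_n$, then $x_n\in X$, so $Pv_n=\xi_n'$. Hence $v_n\in X$ and $Px_{n+1}=\xi_{n+1}$. By induction, $x_n\in X$ for all $n$. Consequently,
$$\|Ax_n-TAx_n\|\ge\mu/4,\qquad\langle x_n,e_0\rangle\ge1 .$$
On the other hand, $e_0=A^*Re_0$ is orthogonal to $S=N(A)$. This proves (2). □

**Theorem 4.4** *Let $A\ne0$. Fix $L\ge1$, $L_1>1$ and stepsizes satisfying* (1.5). *The following statements are equivalent.*

(i) *For all $U,T$ satisfying* (c1)–(c3) *and every $x_0\in H$, the sequence* (1.4) *converges weakly to a solution of* (1.3).

(ii) *$A$ is surjective, or $A$ is compact and has dense range.*

*Proof.* By Theorems 4.1 and 4.3, it remains to disprove (i) when the range of $A$ is not dense. Choose unit vectors $g=Ax_0$ and $f\perp A(H)$. Put $U=I$ and
$$Ty=y-(L_1-1)\big(\langle y,g\rangle f-\langle y,f\rangle g\big).$$
Since $I-T$ is linear and skew, (c1)–(c3) hold. Here $G=0$, so $x_n=x_0$ for all $n$. But $Ax_0=g\notin F(T)$. □

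**Remark 4.5** Multiplication by $t$ on $L^2[0,1]$ and convolution with a Gaussian on $L^2(\mathbb R)$ are injective and self-adjoint, but neither surjective nor compact. So both give counterexamples to [17, Theorem 4.1]. By Theorem 4.1 above, that result remains true in finite dimensions and for pseudocontractive $T$. The second method of [17] performs the extragradient step in $H_1$, and our counterexample does not concern it.

## 5. Strong convergence

We now turn to problem (1.1). In this section, $S=C\cap A^{-1}(Q)$, $G=A^*(I-P_Q)A$, and
$$r(x)=d_Q(Ax),\qquad\varphi(x)=\max\{d_C(x),r(x)\}.$$
A closed convex set $Q$ is called *consistent* if $S\ne\emptyset$. We consider three methods, each started at a point $x_0\in C$:

(m1) the CQ method (1.2) with $0<\inf\tau_n\le\sup\tau_n<2/\|A\|^2$;

(m2) the CQ method with the self-adaptive stepsizes $\tau_n=\rho_nr(x_n)^2/\|Gx_n\|^2$ of [14], where $0<\inf\rho_n\le\sup\rho_n<2$, and $\tau_n=1$ if $Gx_n=0$;

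(m3) the extragradient method (1.4)–(1.5) with $U=P_C$, $T=P_Q$ and $L=L_1=1$.

We shall use only one feature of these methods: the iterates do not move away from any point of $C$ whose residual is much smaller than their own.

**Definition 5.1** Let $\kappa>0$. A sequence $\{x_n\}\subset H$ is *$\kappa$-Fejér* if $\varphi(x_n)\to0$ and
$$\|x_{n+1}-p\|\le\|x_n-p\|\quad\text{whenever }p\in C\text{ and }\varphi(p)\le\kappa\varphi(x_n).$$

**Lemma 5.2** *For each of* (m1)–(m3) *there is $\kappa>0$, depending only on $\|A\|$ and the parameters of the method, such that the generated sequence is $\kappa$-Fejér whenever $Q$ is consistent.*

*Proof.* From $\langle Ax-P_QAx,P_QAx-P_QAp\rangle\ge0$ we obtain
$$\langle Gx,x-p\rangle\ge r(x)^2-r(x)r(p)\qquad(x,p\in H). \tag{5.1}$$
Also, $\|Gx\|\le\|A\|r(x)$.

In (m1) and (m2), we have $x_n\in C$, $\inf\tau_n>0$, and $\tau_n\|Gx_n\|^2\le2(1-\kappa)r(x_n)^2$ for a suitable $\kappa>0$. Hence, for $p\in C$,
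$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\tau_nr(x_n)\big(\kappa r(x_n)-r(p)\big).$$

In (m3), $\tau_n\|A\|^2\le1/2$, so $r(x_n)/2\le r(v_n)\le3r(x_n)/2$. By Lemma 3.1 and (5.1),
$$\|y_n-p\|^2\le\|x_n-p\|^2-\tau_nr(x_n)^2/4+\tau_nr(p)^2 .$$
The same argument for the second line of (1.4) gives, for $p\in C$,
$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2-\lambda_nd_C(y_n)^2/4 .$$
Moreover, $d_C(x_n)\le d_C(y_n)+r(x_n)/\|A\|$. Thus there is $a>0$, depending only on $\|A\|$ and the stepsize bounds, such that
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a\varphi(x_n)^2+\|A\|^{-2}r(p)^2 .$$
Here we take $\kappa=\|A\|\sqrt a$.

In all three cases, choosing $p\in S$ and summing shows that $\varphi(x_n)\to0$. □

The next theorem is the main step. As in [12], the set $Q$ is generated by a chain of quarter circles, displaced by rapidly decreasing amounts. Here the directions of displacement are adapted to the given pair $(A,C)$, and the proof never computes $P_Q$.

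**Theorem 5.3** *Let $A$ be injective. Suppose that $c\in C$ is not a point of continuity of $C$ and that $Ac\notin\operatorname{int}A(C)$, the interior being taken in $H_1$. Then there is a bounded closed convex set $Q\ni Ac$ with the following property. For every $\kappa>0$ there is a ball, centered at a point of $C$, such that no $\kappa$-Fejér sequence starting in this ball converges strongly.*

*Proof.* Definition 5.1 is invariant under simultaneous translations and dilations of the data. We may therefore assume that $c=0$ and that there are unit vectors $e_k\rightharpoonup0$ with $2e_k\in C$.

*Step 1. A path in $C$.* For $k\ge1$, put $m_k=1000\cdot2^k$ and $\alpha_k=\pi/(2m_k)$. After passing to a subsequence,
$$|\langle e_k,e_l\rangle|\le\alpha_k\qquad(l>k). \tag{5.2}$$
This property is inherited by all further subsequences.

Enumerate the pairs $(k,m)$ with $0\le m<m_k$ lexicographically by $j=0,1,\dots$. For the $j$th pair, put $\delta_j=\alpha_k$, $\theta=m\alpha_k$ and
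$$p_j=\cos\theta\,e_k+\sin\theta\,e_{k+1},\qquad d_j=-\sin\theta\,e_k+\cos\theta\,e_{k+1}.$$
Then $p_j\in C$, $p_j\rightharpoonup0$ and $\|p_j\|,\|d_j\|\le2$. Moreover,
$$p_{j+1}=\cos\delta_j\,p_j+\sin\delta_j\,d_j,\qquad\|p_{j+1}-p_j\|\le2\delta_j,\qquad26\sum_j\delta_j^2<\tfrac18. \tag{5.3}$$
If the $e_k$ were orthonormal, we would have $\langle d_j,p_j\rangle=0$ and $\langle d_j,p_i\rangle\ge0$ for $i\ge j$. By (5.2), each of these inner products differs from its value in the orthonormal case by at most $2\delta_j$. Hence
$$\langle d_j,p_i-p_j\rangle\ge-4\delta_j\qquad(i\ge j). \tag{5.4}$$

*Step 2. The displacements.* Since $A$ is injective, $A^*$ has dense range. Choose $b_j\in H_1$ and $M_j>0$ with
$$\|A^*b_j-d_j\|\le\delta_j,\qquad\|b_j\|\le M_j .$$
If $A$ is surjective, take $b_j=(A^*)^{-1}d_j$ and $M_j=2\|A^{-1}\|$.

Put $h_0=1$. Given $h_j$, let $N_j=M_j(4\|A\|+3)/h_j$, and choose $h_{j+1}\in(0,h_j/2]$ so small that the number $\eta_j=3(j+1)h_{j+1}$ satisfies
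$$\big(2M_j+(3+\|A\|)N_j\big)\eta_j\le\delta_j. \tag{5.5}$$
When $A$ is surjective, none of these numbers depends on $\{e_k\}$. In that case we may still pass to a subsequence of $\{e_k\}$ and redefine $p_j,d_j,b_j$ accordingly.

We claim that there are unit vectors $f_j\in H_1$ and points $a_i\in H_1$ such that, for all $i,j\ge0$,
$$\begin{gathered}\langle f_i,f_j\rangle\ge0,\qquad\|a_i-Ap_i\|\le h_{i+1},\qquad\langle f_j,a_i\rangle\ge-h_{j+1},\\ \langle f_j,Ax\rangle\le h_{j+1}\quad(x\in C,\ \|x\|\le3).\end{gathered} \tag{5.6}$$

If $A$ is not surjective, apply Lemma 2.5(1) with $\varepsilon_j=h_{j+1}/3$, and put $a_i=Ap_i$.

If $A$ is surjective, then $A(C)$ is closed and convex, and $0$ lies on its boundary. Take $z_m\notin A(C)$ with $z_m\to0$, and let $g_m$ be the unit vector in the direction of $z_m-P_{A(C)}z_m$. Then
$$\langle g_m,Ax\rangle\le\langle g_m,P_{A(C)}z_m\rangle\le\|z_m\|\qquad(x\in C).$$
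We may assume that $g_m\rightharpoonup g$. There are two cases.

Suppose that $g\ne0$. Let every $f_j$ be $f=g/\|g\|$, so that $\langle f,Ax\rangle\le0$ on $C$. Each $e_k$ enters only finitely many $p_i$, and $\langle f,Ae_k\rangle\to0$. After passing to a subsequence of $\{e_k\}$, we therefore have $|\langle f,Ap_i\rangle|\le h_{i+1}$ for all $i$. Put $a_i=Ap_i-\langle f,Ap_i\rangle f$.

Suppose that $g=0$. We select the $f_j$ and a subsequence of $\{e_k\}$ alternately. Assume that $f_0,\dots,f_{j-1}$ and $e_1,\dots,e_j$ have been selected. Let $f_j$ be the normalized projection of $g_m$ onto the orthogonal complement of $f_0,\dots,f_{j-1},Ae_1,\dots,Ae_j$. Its distance from $g_m$ tends to $0$ as $m\to\infty$, so the last inequality in (5.6) holds for large $m$. Then select $e_{j+1}$ so far along the original sequence that $|\langle f_l,Ae_{j+1}\rangle|\le h_{l+1}/2$ for $l\le j$. In the end, $|\langle f_j,Ae_k\rangle|\le h_{j+1}/2$ for all $j,k$, and we put $a_i=Ap_i$. This proves the claim.

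*Step 3. The set $Q$.* Define
$$q_i=a_i+\sum_{l>i}h_lf_l,\qquad Q=\overline{\operatorname{conv}}\,\{q_i:i\ge0\}.$$
Then $\|q_i-Ap_i\|\le3h_{i+1}$. Hence $Q$ is bounded, $q_i\rightharpoonup0\in Q$, and
$$\varphi(p_j)\le\eta_j/(j+1). \tag{5.7}$$
We next show that
$$\|x-p_j\|\le1,\quad\varphi(x)\le\eta_j\quad\Longrightarrow\quad\|x-p_{j+1}\|^2\le\|x-p_j\|^2+26\delta_j^2. \tag{5.8}$$

Consider the affine function
$$\psi_j(y)=\langle b_j,y-Ap_j\rangle+N_j\big(\langle f_j,y\rangle+h_{j+1}\big).$$
For $i<j$, (5.6) gives $\langle f_j,q_i\rangle+h_{j+1}\ge h_j$. Since $\|q_i-Ap_j\|\le4\|A\|+3$, the choice of $N_j$ yields $\psi_j(q_i)\ge0$. For $i\ge j$, (5.6) gives $\langle f_j,q_i\rangle+h_{j+1}\ge0$, and by (5.4),
$$\psi_j(q_i)\ge\langle A^*b_j,p_i-p_j\rangle-M_j\eta_j\ge-8\delta_j-M_j\eta_j .$$
Thus $\psi_j\ge-8\delta_j-M_j\eta_j$ on $Q$.

Let $x$ satisfy the hypotheses of (5.8). Since $d_Q(Ax)\le\eta_j$,
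$$\psi_j(Ax)\ge-8\delta_j-(2M_j+N_j)\eta_j .$$
Since $\|P_Cx\|\le\|x\|\le3$ and $d_C(x)\le\eta_j$, (5.6) also gives
$$\langle f_j,Ax\rangle+h_{j+1}\le(2+\|A\|)\eta_j .$$
Combining these inequalities with (5.5), we get $\langle A^*b_j,x-p_j\rangle\ge-9\delta_j$. Hence $\langle d_j,x-p_j\rangle\ge-10\delta_j$. By (5.3),
$$\begin{aligned}\|x-p_{j+1}\|^2-\|x-p_j\|^2&=-2\sin\delta_j\,\langle d_j,x-p_j\rangle+2(1-\cos\delta_j)\langle p_j,x-p_j\rangle+\|p_{j+1}-p_j\|^2\\&\le20\delta_j^2+2\delta_j^2+4\delta_j^2 .\end{aligned}$$
This proves (5.8).

*Step 4. The iterates follow the path.* Given $\kappa>0$, choose $J$ with $1/(J+1)\le\kappa$. Let $\{x_n\}$ be $\kappa$-Fejér, with $\|x_0-p_J\|\le1/3$. Put $n_{J-1}=0$. For $j\ge J$, let $n_j$ be the first $n\ge n_{j-1}$ with $\varphi(x_n)\le\eta_j$.

For $n_{j-1}\le n<n_j$, (5.7) gives $\varphi(p_j)\le\kappa\varphi(x_n)$. Therefore $\|x_{n_j}-p_j\|\le\|x_{n_{j-1}}-p_j\|$. Using (5.8), we obtain by induction
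$$\|x_{n_j}-p_j\|^2\le\frac19+26\sum_{J\le i<j}\delta_i^2<\frac14\qquad(j\ge J).$$
Every $e_k$ occurs among the $p_j$. So, for all large $k$, some term of $\{x_n\}$ lies within distance $1/2$ of $e_k$.

If $\{x_n\}$ converged strongly, a subsequence of these terms would converge to some $\bar x$. This would give $\liminf_k\|\bar x-e_k\|\le1/2$. But $\|\bar x-e_k\|^2\to\|\bar x\|^2+1$, a contradiction. □

**Theorem 5.4** *Let $A$ be injective, and let $C$ be nonempty, closed and convex. Fix one of the methods* (m1)–(m3) *together with its parameters. The following statements are equivalent.*

(i) *The method converges strongly for every consistent $Q$ and every $x_0\in C$.*

(ii) *Every $c\in C$ with $Ac\notin\operatorname{int}A(C)$ is a point of continuity of $C$.*

*Proof.* Lemma 5.2 and Theorem 5.3 show that (i) implies (ii).

For the converse we follow standard arguments; compare [11, 1]. By Lemma 5.2, $\varphi(x_n)\to0$. Since $\varphi$ is weakly lower semicontinuous, Lemma 2.4 shows that $x_n\rightharpoonup c$ for some $c\in S$. Also, $x_n-P_Cx_n\to0$. If $c$ is a point of continuity of $C$, then $P_Cx_n\to c$, and so $x_n\to c$.

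Otherwise $Ac\in\operatorname{int}A(C)$. Then $A$ is an isomorphism, and $C$ contains a closed ball with center $c$ and radius $\rho>0$. Put $x_n'=A^{-1}P_QAx_n$ and $t_n=d_C(x_n')$. Then $x_n'-x_n\to0$ and $t_n\to0$. Let
$$z_n=\frac{\rho x_n'+t_nc}{\rho+t_n}.$$
Clearly $Az_n\in Q$. If $t_n>0$, then $z_n$ is a convex combination of $P_Cx_n'$ and $c+\rho(x_n'-P_Cx_n')/t_n$, both of which lie in $C$. If $t_n=0$, then $z_n=x_n'\in C$. Thus $z_n\in S$ and $z_n-x_n\to0$. Lemma 2.4 gives strong convergence. □

**Corollary 5.5** *Let $A\ne0$, and fix one of the methods* (m1)–(m3) *together with its parameters.*

(1) *Suppose that $A$ is injective and not surjective. The method converges strongly for all consistent $Q$ and all $x_0\in C$ if and only if $C$ is boundedly compact.*

(2) *Suppose that $C=H$. The method converges strongly for all consistent $Q$ and all $x_0$ if and only if $A$ is surjective or has finite rank.*

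*Proof.* In (1), $A(C)$ has empty interior, so Theorem 5.4 requires every point of $C$ to be a point of continuity.

In (2), the component of $x_n$ in $N(A)$ is constant, and the other component is generated by the same method for the injective mapping $A|_{N(A)^\perp}$. If $A$ is surjective, condition (ii) of Theorem 5.4 is vacuous. Otherwise, by (1), it says that $N(A)^\perp$ is finite-dimensional. □

Taking $A=I$ and $\tau_n=1$ in (m1), we obtain the following extension of Hundal's theorem.

**Corollary 5.6** *Let $C\subset H$ be nonempty, closed and convex. The alternating projections $(P_CP_Q)^nx_0$ converge strongly for every closed convex set $Q$ that meets $C$ and every $x_0\in H$ if and only if each boundary point of $C$ is a point of continuity of $C$.*

**Remark 5.7** Let $A$ be any injective compact mapping on $L^2[0,1]$. Let $C$ be the whole space, a closed ball, the cone $\{x\ge0\}$ or the box $\{0\le x\le1\}$. By Corollary 5.5(1), each of (m1)–(m3) fails to converge strongly for some consistent $Q$ and some initial point. The set $Q$ constructed in Theorem 5.3 is then even compact, since $q_i\to0$.

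**Remark 5.8** Our results do not characterize strong convergence when $A$ is not injective and $C\ne H$.
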